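# Clustering of strata-means with oracle accuracy when every stratum has its own unknown distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**
Suppose that $m$ independent strata, each with $n$ observations from its own unknown distribution, are to be grouped by their means. Here $m$ grows at most exponentially in $n$, distinct means are separated by a fixed gap, and a moment of order above one is bounded. One procedure, which is told neither the distributions, the gap nor the number of clusters, is compared with an oracle who knows all $m$ distributions but not which sample came from which. If the distributions lie in a class that is compact in total variation, the procedure attains the oracle's exact recovery threshold and, beyond that threshold, the oracle's misclassification exponent. Both are given by an explicit formula. Under envelope and smoothness conditions, the number of misclassified strata is $1+o(1)$ times the oracle's whenever the latter is exponentially large. For bounded categorical data, the oracle can be matched in exponent with $o(n)$ categories, but in general not with a number proportional to $n$.

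**Keywords** Clustering · Compound decision · Exact recovery · Large deviations · Mode seeking · Oracle inequality

## 1 Introduction

Nong and Ng (2021) consider the grouping of a large number of strata by their means when the distributional families are unknown. They penalize the empirical likelihood by the pairwise differences of the means and give conditions for consistency. For normal data, these conditions force $\log m=o(n)$, where $m$ is the number of strata and $n$ the size of each. In that range the sample means of different clusters do not overlap. The question behind their work is therefore left open: how much accuracy is lost by not knowing the distributions?

This paper answers the question in the range $\log m=O(n)$, where errors begin to occur. Every stratum may have a different distribution, and the members of a cluster share only a mean. With a fixed gap between cluster means, a moment bound and a compactness condition, nothing is lost on the exponential scale. Under envelope and smoothness conditions, nothing is lost even in the leading constant, provided that errors are exponentially numerous. The comparison is made at each sequence of configurations, not in a worst case.

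Sharp clustering results are available for parametric mixtures. Lu and Zhou (2016) obtain the minimax error exponent for Gaussian mixtures, and Chen and Yang (2021) and Ndaoud (2022) locate exact recovery thresholds. The closest work is Dreveton et al. (2024). They prove a minimax lower bound in terms of Chernoff information and attain it, from a good initialization, in Laplace and exponential family mixtures. Abbe and Sandon (2015) attain the analogous threshold for block models with unknown parameters. In these works each cluster is described by one distribution, which can be learned by pooling its members. Here there are $m$ infinite-dimensional nuisance parameters, and pooling a cluster does not give the right likelihood.

On the nonparametric side, Vandermeulen and Scott (2019) study the identifiability of finite mixtures from grouped samples. Wang et al. (2019) prove exponential consistency when distributions are closer within clusters than between them, which need not hold here. Johns (1957) and Ignatiadis et al. (2023) allow unit-specific distributions in empirical Bayes estimation. Their universal consistency results concern squared error, fixed $n$, and rules built from $n-1$ replicates. Such results do not control exponentially small error rates. Moreover, giving up one replicate typically multiplies such a rate by a constant greater than one.

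The procedure uses two classical ideas. The first is the hill climbing of Koontz et al. (1976), applied here to the histograms of the strata. Risk and consistency results for mode seeking in Euclidean space are given by Azizyan et al. (2015) and Jiang (2017). The second is the frequency formula of Robbins (1956). The new ingredients are an oracle inequality for hill climbing on histograms, and a polynomial weight that allows Robbins' formula to be used without holding out observations.

Section 2 defines the model and the benchmarks, and Sect. 3 gives the algorithm. The theorems are stated in Sect. 4 and illustrated in Sect. 5. Section 6 concludes. All proofs are in the appendices.

## 2 Strata-mean clustering with stratum-specific distributions

### 2.1 Model and loss

Stratum $i\in\{1,\dots,m\}$ provides $n$ independent observations from a distribution $P_i$ on $\mathbb R^d$, and the strata are independent. The list $(P_1,\dots,P_m)$ is called the *configuration*. It is nonrandom and may change with $n$. Fix $d$ and a known vector $v$ with $\|v\|_1\le1$, and put
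$$\mu(P)=\int v^Ty\,dP(y),\qquad \mu_i=\mu(P_i).$$
The one-population problem of Nong and Ng (2021) is the case $d=v=1$. Their balanced two-population problem is the case $d=2$, $v=(-1/2,1/2)^T$, with $P_i$ a product measure.

Let $\theta_1,\dots,\theta_c$ be the distinct values of the $\mu_i$, and let $S_s=\{i:\mu_i=\theta_s\}$ be the clusters. The number of strata misclassified by a partition $\Pi$ is
$$L(\Pi)=m-\max_\sigma\sum_{s=1}^c|S_s\cap\sigma(s)|.$$
Here $\sigma$ gives each cluster a block of $\Pi$ or the empty set, and uses no block twice. Exact recovery means $L(\Pi)=0$.

### 2.2 Oracle error and informed rules

Let $F_s$ be the density of $\sum_{i\in S_s}P_i^{n}$ with respect to a common dominating measure. An oracle who assigns each sample to the cluster with the largest $F_s$ mislabels on average
$$B=\int\Big(\sum_sF_s-\max_sF_s\Big)$$
strata. No classifier applied separately to each sample does better.

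A rule that examines all samples jointly might do better. Call a possibly randomized rule *informed* if it knows the configuration, receives the $m$ samples in uniformly random order, and returns a partition of them. Every procedure that treats the strata symmetrically is a special case. These are the two usual benchmarks of compound decision theory; see Greenshtein and Ritov (2009).

## 3 Algorithm

For large $n$, set
$$M=(\log n)^2,\quad \ell=\frac n{(\log n)^8},\quad \tau=\frac1{\log\log n},\quad q=\Big\lceil \frac{M^2}{\tau^3}\Big\rceil,\quad r=\lceil\log n\rceil,\quad J=2qr. \tag{1}$$
Cut $[-M,M]^d$ into $\lfloor\{n/(\log n)^{10}\}^{1/d}\rfloor^d$ congruent cubes. Together with the complement of $[-M,M]^d$, they form cells $a=1,\dots,K$. The score $t_a$ is $v^T$ times the center of cell $a$, and is zero for the outer cell. Thus $|t_a|\le M$.

Write $p_{ia}$ for the $P_i$-probability of cell $a$, and $\nu_i=\sum_at_ap_{ia}$. A *histogram* is a vector $x$ of $K$ nonnegative integers with sum $n$. Let $\pi_i(x)$ be the probability that stratum $i$ has histogram $x$. Define
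$$H(x,y)=\sum_a(\sqrt{x_a}-\sqrt{y_a})^2,$$
and call two histograms *neighbors* if $H(x,y)\le16\ell$. Finally, let
$$g(t)=\{1-t^2/(4M^2)\}^q,\qquad \psi(y)=\{1-(1-y)^r\}^{2q}.$$

**Step 1 (counting).** Compute the number $N(x)$ of strata with histogram $x$. Call $x$ *occupied* if $N(x)\ge1$.

**Step 2 (climbing).** From each occupied $x$, move repeatedly to a neighbor with strictly larger $N$, chosen by a fixed rule. Stop at a histogram $x^*$ that has no such neighbor. Set $\hat\theta(x)=n^{-1}\sum_at_ax^*_a$.

**Step 3 (refinement).** For each $x$ with $N(x)\ge e^{6\ell}$, examine in a fixed order the pairs $(a,u)$ such that $x_a>2J$ and $u\in[n^{-3},1]$ is an integer power of two. For each pair, compute the unbiased estimators $\hat V$ and $\hat\Gamma(\theta)$, given in Appendix A, of
$$V=\sum_i\pi_i(x)\{1-\psi(u/p_{ia})\}^2,\qquad \Gamma(\theta)=\sum_i\pi_i(x)\,\psi(u/p_{ia})\,g(\nu_i-\theta).$$
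Terms with $p_{ia}=0$ are zero. If some pair has $\hat V\le\tau N(x)$, take the first such pair and call $x$ *refined*. In that case, replace $\hat\theta(x)$ by a maximizer of $\hat\Gamma$ over $n^{-1}\mathbb Z\cap[-M,M]$.

**Step 4 (linking).** Give each stratum the value $\hat\theta$ of its histogram. Sort these values and cut at every gap larger than $2\tau$. Denote the resulting partition by $\hat\Pi$.

The purpose of Step 3 is as follows. The function $\sum_i\pi_i(x)g(\nu_i-\theta)$ peaks near the cluster mean that the oracle would choose. Its degree in the cell probabilities exceeds $n$, so in general it has no unbiased estimator. The factor $\psi$ lowers the degree to at most $n$. The test on $\hat V$ checks from the data that this factor is close to one.

The algorithm takes $O(mn)+e^{o(n)}$ arithmetic operations. This is $m^{1+o(1)}$ when $\log m$ is of order $n$.

## 4 Optimality theory

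Limits are taken as $n\to\infty$. Write $\|P-P'\|$ for total variation distance and $\mathrm{KL}$ for Kullback–Leibler divergence. In the conditions below, the constants and the class are fixed and are unknown to the algorithm.

- **(A1)** $\int\|y\|_\infty^{1+\delta}dP_i(y)\le C_0$ for all $i$, for some $\delta>0$ and $C_0<\infty$.
- **(A2)** Distinct cluster means differ by at least $\Delta>0$.
- **(A3)** $\log m=O(n)$.
- **(A4)** All $P_i$ belong to a class $\mathcal P$ that is compact in total variation.

The bound in (A1) defines a closed set, so it may be assumed to hold throughout $\mathcal P$. Then $\mu$ is continuous on $\mathcal P$. No condition is placed on the cluster sizes.

The configurations have *profile* $h$ if, for every $P\in\mathcal P$,
$$h(P)=\lim_{\epsilon\downarrow0}\liminf_{n}\frac1n\log\#\{i:\|P_i-P\|<\epsilon\},$$
and the same value is obtained with $\limsup$. Thus about $e^{nh(P)}$ strata resemble $P$. By a diagonal argument over a countable base of $\mathcal P$, every sequence satisfying (A3) and (A4) has a subsequence with a profile. Define
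$$\beta=\sup_{\substack{P,P'\in\mathcal P\\ \mu(P)\ne\mu(P')}}\ \sup_Q\ \min\{h(P)-\mathrm{KL}(Q\|P),\ h(P')-\mathrm{KL}(Q\|P')\}, \tag{2}$$
where $Q$ ranges over all distributions on $\mathbb R^d$ and $\sup\emptyset=-\infty$.

**Theorem 1** *Assume (A1)–(A4), and let $\epsilon>0$. Let $\Pi$ be the output of any sequence of informed rules. If the configurations have a profile, then $n^{-1}\log B\to\beta$, and the following hold with probability tending to one.*

(i) *If $\beta<0$, then $L(\hat\Pi)=0$.*

(ii) *If $\beta\ge0$, then $L(\hat\Pi)\le e^{(\beta+\epsilon)n}$.*

(iii) *If $\beta>0$, then $L(\Pi)\ge e^{(\beta-\epsilon)n}$.*

*With or without a profile, $L(\hat\Pi)\le e^{\epsilon n}\{1+L(\Pi)\}$ with probability tending to one.*

The threshold for exact recovery is therefore $\beta=0$, whether or not the distributions are known. For the leading constant, (A4) is replaced by two other conditions.

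- **(B1)** There are fixed finite measures with $G_-\le P_i\le G_+$ for all $i$, and $G_+\ll G_-$.
- **(B2)** $n\sum_aG_+(a)\rho_a\to0$. Here $\rho_a$ is the largest squared Hellinger distance $\int(\sqrt{dP}-\sqrt{dP'})^2$ between the conditional distributions of two strata on cell $a$. Cells of $G_+$-measure zero are omitted.

**Theorem 2** *Assume (A1)–(A3), (B1) and (B2), and let $\epsilon>0$. For any sequence of informed rules $\Pi$, with probability tending to one,*
$$L(\hat\Pi)\le(1+\epsilon)B+e^{\epsilon n},\qquad L(\Pi)\ge(1-\epsilon)B-e^{\epsilon n}.$$
*In particular, if $\liminf n^{-1}\log B>0$, then $L(\hat\Pi)/B\to1$ in probability.*

Both theorems rest on a finite-sample inequality that needs neither compactness nor smoothness. Let $\tilde B\ge B$ be the oracle error when only the histograms are observed.

**Theorem 3** *Take any $m$, $n$ and configuration with finite means, and any partition of $\mathbb R^d$ into $K$ cells with scores $|t_a|\le M$. In place of (1), let $\ell$ and $\tau>0$ satisfy*
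$$K\log\frac{e(n+K)}K\le\ell\le\frac n{100},\qquad 6M\sqrt{\frac\ell n}+\max_i|\nu_i-\mu_i|\le\tau<\frac14\min_{s\ne s'}|\theta_s-\theta_{s'}|. \tag{3}$$

(i) *With probability at least $1-4e^{-\ell}$, the partition given by Steps 1, 2 and 4 satisfies*
$$L\le m^{\eta}e^{340\ell/\eta}\,\tilde B\qquad\text{for all }\eta\in[10\sqrt{\ell/n},\,1].$$

(ii) *Suppose that the data are categorical, meaning that the cell determines the observation. Then $\tilde B=B$, and every informed rule has $L\ge B/2-e^{4\ell}\log(m+1)$ with probability at least $1-2e^{-\ell}$.*

On a fixed finite support, $\ell$ can be of order $\log n$. If $\log n=o(\log m)$, the factor in (i) is then $m^{o(1)}$, and the gap need only be a large multiple of $\sqrt{(\log n)/n}$.

For bounded categorical data under (A2) and (A3), the factor is $e^{o(n)}$ whenever $K=o(n)$. The next result shows that this range of $K$ cannot be enlarged. It also shows that (A4) cannot simply be deleted from Theorem 1.

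**Theorem 4** *For every $\kappa\in(0,1]$ there are $\lambda,\Delta>0$ and, for each large $n$, a family of configurations with the following properties.*

(i) *Each has $m=2\lceil e^{\lambda n}\rceil$ strata in two clusters with gap $\Delta$. All distributions are supported on one set of at most $\kappa n$ points in $[-3,3]$.*

(ii) *Each has $B\le e^{-n/4}$, so the oracle recovers the clusters exactly with probability tending to one.*

(iii) *For every sequence of procedures that are not told the configuration, there is a sequence of configurations from these families under which $L\ge e^{\lambda n/2}$ with probability tending to one.*

## 5 Examples

**Example 1** Assume (A1)–(A4) and $n^{-1}\log m\to\lambda$. Suppose that the $P_i$ lie in a closed set $\mathcal S\subset\mathcal P$, and that every neighborhood of a point of $\mathcal S$ contains $me^{-o(n)}$ of them. Then $h=\lambda$ on $\mathcal S$ and $h=-\infty$ elsewhere. Hence $\beta=\lambda-C^*$, where
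$$C^*=\inf_{\substack{P,P'\in\mathcal S\\ \mu(P)\neq\mu(P')}}\ \inf_Q\max\{\mathrm{KL}(Q\|P),\mathrm{KL}(Q\|P')\}.$$
The inner infimum is the variational form of Chernoff information. The familiar threshold $\log m=nC^*$ thus extends to unknown, possibly infinite-dimensional sets $\mathcal S$. When some kinds of strata are exponentially rare, (2) charges each kind only for its own abundance.

**Example 2** Take two equally large clusters of normal strata, with means $0$ and $\Delta$. Let the standard deviations be arbitrary in $[1,2]$ for the first cluster and in $[3,4]$ for the second. Let $n^{-1}\log m\to\lambda$. For $P$ and $P'$ from different clusters, Jensen's inequality gives
$$\max\{\mathrm{KL}(Q\|P),\mathrm{KL}(Q\|P')\}\ge-\log\int\sqrt{dP\,dP'}\ge\tfrac12\log\tfrac{13}{12}>0.04.$$
So $\hat\Pi$ recovers the clusters exactly, with probability tending to one, for $\lambda\le0.04$ and every fixed $\Delta>0$.

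In contrast, if $\lambda>\Delta^2/32$, both clusters contain sample means on both sides of $\Delta/4$ with probability tending to one. Every method whose clusters are intervals of sample means then fails. The ratio of the two critical values of $\lambda$ is unbounded as $\Delta\downarrow0$.

**Example 3** Let $d=1$. The cell width is $w_n=O\{(\log n)^{12}/n\}$. In each family below, (B1) holds with an envelope $G_+$ that has exponential tails, so the outer cell contributes $o(1)$ to (B2). If every $\log(dP_i/dP_j)$ varies by at most $t$ on cell $a$, then $\rho_a\le t^2$. This gives (B2) in the following cases.

- *Densities on $[0,1]$, uniformly bounded above and away from zero, and uniformly Hölder of order $\alpha>1/2$.* Here $\rho_a=O(w_n^{2\alpha})$.
- *Normal distributions with parameters in a compact set.* Here $\rho_a=O(M^2w_n^2)$ on the inner cells.
- *Gamma distributions with parameters in a compact set and shapes at least $\alpha\in(1,2)$.* On the $j$-th inner cell meeting $(0,\infty)$, one has $\rho_a=O(j^{-2}+w_n^2)$ and $G_+(a)=O(w_n^\alpha j^{\alpha-1})$. The inner cells contribute $O(nw_n^\alpha)$.
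- *Poisson or negative binomial distributions with parameters in a compact subset of the open parameter space.* Here $\rho_a=0$ on the inner cells for large $n$.

The third case includes the chi-square and Gamma distributions in Tables 1–3 of Nong and Ng (2021).

## 6 Conclusion

Under the stated conditions, a large collection of strata supplies the information that a distributional model would have supplied. The exact recovery threshold and the misclassification exponent equal those of a rule that knows every distribution. For smooth families with exponentially many oracle errors, so does the leading constant.

The results are theoretical. The tuning in (1) and the constants in Theorem 3 were chosen for short proofs, and no claim is made about performance at moderate $n$. Exact recovery on the boundary $\beta=0$, unequal sample sizes and dependent strata are not treated.

## A Calculation of the estimators in Step 3

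Fix $x$, $a$ and $u$ as in Step 3. Let $e_1,\dots,e_K$ be the unit vectors and $x!=\prod_bx_b!$. For $0\le k\le j\le2J$, define
$$\hat U_{jk}=u^j\sum_{a_1,\dots,a_j=1}^K t_{a_1}\cdots t_{a_k}\frac{y!}{x!}N(y),\qquad y=x-je_a+e_{a_1}+\dots+e_{a_j}.$$
The multinomial formula gives $(y!/x!)\pi_i(y)=\pi_i(x)p_{ia_1}\cdots p_{ia_j}/p_{ia}^j$. If $p_{ia}=0$, the left side vanishes because $x_a>j$. Therefore
$$E\hat U_{jk}=U_{jk}:=\sum_i\pi_i(x)(u/p_{ia})^j\nu_i^k.$$
Expand
$$\psi(y)=\sum_{j=2q}^J\psi_jy^j,\qquad\{1-\psi(y)\}^2=\sum_{j=0}^{2J}\phi_jy^j,\qquad g(\nu-\theta)=\sum_{k=0}^{2q}g_k(\theta)\nu^k.$$
The estimators are
$$\hat V=\sum_j\phi_j\hat U_{j0},\qquad\hat\Gamma(\theta)=\sum_{j,k}\psi_jg_k(\theta)\hat U_{jk}.$$
The second is well defined because $k\le2q\le j$ in every term.

## B Proofs of main theorems

### B.1 Notation

Let $T$ be the number of histograms. Condition (3) implies $T\le e^\ell$, $K\le\ell$, $n+1\le e^\ell$ and $\ell>5$. It also gives $4\tau(c-1)\le2M+2\tau$, so $c\le n+1\le e^\ell$.

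Under (1), (A1) and (A2), the number $c$ is bounded and
$$\max_i|\nu_i-\mu_i|=O(M^{-\delta})=o(\tau^2). \tag{4}$$
Hence (3) holds for large $n$.

Let $N_s(x)$ be the number of strata in $S_s$ with histogram $x$. Put $f_s(x)=EN_s(x)$ and $f=\sum_sf_s$. Let $s(x)$ maximize $f_s(x)$, and put $b(x)=f(x)-f_{s(x)}(x)$. Then
$$\tilde B=\sum_xb(x),\qquad b(x)\ge\min\{f_s(x),f_{s'}(x)\}\quad\text{for }s\ne s'.$$

For nonnegative vectors, let $D(x\|y)=\sum_a\{x_a\log(x_a/y_a)-x_a+y_a\}$. The following standard facts are used. First,
$$H(x,y)\le D(x\|y)\le\sum_a\frac{(x_a-y_a)^2}{y_a},$$
and $\|x-y\|_1\le2\sqrt{nH(x,y)}$ when both vectors have sum $n$. For a random vector $Z$ taking finitely many values,
$$ED(Z\|y)=D(EZ\|y)+ED(Z\|EZ). \tag{5}$$
The method of types (Cover and Thomas 2006, Sect. 11.1) gives
$$T^{-1}e^{-D(x\|np_i)}\le\pi_i(x)\le e^{-D(x\|np_i)}. \tag{6}$$
Finally, let $Y$ be a sum of independent variables with values in $[0,k]$. The Chernoff bound $\Pr(Y\le EY-t)\le\exp\{-t^2/(2kEY)\}$ gives, for $\epsilon\in(0,1)$ and $\Lambda>0$,
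$$\Pr\{Y<(1-\epsilon)EY-k\Lambda/(2\epsilon)\}\le e^{-\Lambda}. \tag{7}$$

If $|\hat\theta(x)-\theta_s|\le\tau$, say that $x$ has *label* $s$. When every occupied histogram has a label, Step 4 groups the strata by label, because the gaps exceed $4\tau$. In that case $L$ is at most the number of wrongly labeled strata.

### B.2 Proof of Theorem 3

Call stratum $i$ *far* from $x$ if $D(x\|np_i)\ge9\ell$. Let $N^{\rm far}(x)$ count the far strata with histogram $x$, and let $f^{\rm far}(x)$ be its mean. By Markov's inequality, (7) and a union bound, with probability at least $1-4e^{-\ell}$ the following hold at every $x$:
$$N\le e^{2\ell}f,\qquad N-N_{s(x)}\le e^{2\ell}b,\qquad N^{\rm far}\le e^{2\ell}f^{\rm far},\qquad f\le2N+4\ell. \tag{8}$$
Work on this event.

*Every climb ends near a cluster mean.* Let $x^*$ be the end of a climb. Each neighbor $z$ has $f(z)\le2N(x^*)+4\ell\le e^\ell N(x^*)$. By Lemma 1,
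$$e^{7\ell}f^{\rm far}(x^*)\le\sum_{z:\,H(z,x^*)\le16\ell}f(z)\le e^{2\ell}N(x^*).$$
Hence $N^{\rm far}(x^*)\le e^{-3\ell}N(x^*)$, and at least half of the strata at $x^*$ are not far. For each of these,
$$\Big|n^{-1}\sum_at_ax_a^*-\mu_i\Big|\le\frac Mn\|x^*-np_i\|_1+|\nu_i-\mu_i|\le6M\sqrt{\ell/n}+|\nu_i-\mu_i|\le\tau.$$
So $x^*$ has a label, and at least half of the strata at $x^*$ belong to the cluster with that label. Every histogram that climbs to $x^*$ inherits the label.

*A label different from the oracle's affects few strata.* Suppose that an occupied $x$ has a label other than $s(x)$. The claim is that
$$N(x)\le m^\eta e^{335\ell/\eta}\tilde B. \tag{9}$$
If $s(x^*)=s(x)$, then at least half of the strata at $x^*$ lie outside cluster $s(x^*)$. By (8), $N(x)\le N(x^*)\le2e^{2\ell}b(x^*)$, which implies (9).

Otherwise the climb contains consecutive histograms $y,y'$ with $s(y)\neq s(y')$. Both have counts at least $N(x)$. By (8) and $c\le e^\ell$, both $f_{s(y)}(y)$ and $f_{s(y')}(y')$ are at least $e^{-3\ell}N(x)$. Lemma 2 supplies a histogram $z$ with
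$$b(z)\ge\min\{f_{s(y)}(z),f_{s(y')}(z)\}\ge e^{-329\ell/\eta}m^{-\eta}\{e^{-3\ell}N(x)\}^{1+\eta}.$$
Since $N(x)\ge1$ and $\eta\le1$, this gives (9).

The histograms labeled $s(x)$ contribute at most $e^{2\ell}\tilde B$ wrong labels in total, by (8). The others contribute at most $T$ times the bound in (9). The number of wrong labels is thus at most $m^\eta e^{340\ell/\eta}\tilde B$, which proves (i).

For categorical data, the conditional law of a sample given its histogram does not depend on the stratum. Hence $\tilde B=B$, and (ii) follows from Lemma 5 with $k=12$ and $\zeta=0$. □

### B.3 Proof of Theorem 1

Apply the preceding count of wrong labels with $\eta=10\sqrt{\ell/n}$ to the unrefined histograms. Apply Lemma 3(a) to the refined ones. By (A3), with probability tending to one,
$$L(\hat\Pi)\le e^{o(n)}\tilde B. \tag{10}$$

*Upper bound on $\tilde B$.* Suppose that $\tilde B\ge e^{n\beta'}$ along a subsequence, for some real $\beta'$. It will be shown that $\beta\ge\beta'$.

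There are a histogram $x_n$ and two clusters $s\ne s'$, depending on $n$, with
$$\min\{f_s(x_n),f_{s'}(x_n)\}\ge\tilde B/(cT)\ge e^{n\beta'-o(n)}.$$
Put mass $\pi_i(x_n)/f_s(x_n)$ at $P_i$ for each $i\in S_s$. These probability measures on the compact space $\mathcal P$ converge weakly along a further subsequence. Let $P$ be in the support of the limit.

Every fixed open ball around $P$ carries a share of $f_s(x_n)$ that stays bounded away from zero. In such a ball, choose the stratum of $S_s$ with the largest $\pi_i(x_n)$. Use (6) and the definition of $h$, and let the radius shrink slowly. This gives $i_n\in S_s$ with
$$\|P_{i_n}-P\|\to0,\qquad\limsup\mathrm{KL}(x_n/n\,\|\,p_{i_n})\le h(P)-\beta'.$$
The same argument for $s'$ gives a limit $P'$. By (A2) and the continuity of $\mu$, $\mu(P)\ne\mu(P')$.

Regard $x_n/n$ and $p_{i_n}$ as measures $Q_n$ and $\tilde P_n$ on $\mathbb R^d$, placing the mass of each cube at its center and that of the outer cell at the origin. This does not increase the divergence, and $\tilde P_n\to P$ weakly. The inequality
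$$Q_n(A)\log\{1/\tilde P_n(A)\}\le\mathrm{KL}(Q_n\|\tilde P_n)+\log2$$
shows that $(Q_n)$ is tight. Let $Q$ be a limit point. Divergence is jointly lower semicontinuous under weak convergence (Dupuis and Ellis 1997, Lemma 1.4.3). Hence $\mathrm{KL}(Q\|P)\le h(P)-\beta'$, and likewise for $P'$. So $\beta\ge\beta'$.

This proves $\limsup n^{-1}\log\tilde B\le\beta$. Together with (10), it gives (i) and (ii).

*Lower bound on $B$.* Fix a real $\beta'<\beta$, and choose $P,P',Q$ for which the minimum in (2) exceeds $\beta'$. Conditioning $Q$ on a set of probability close to one changes both divergences arbitrarily little. So assume that $\log(dQ/dP)$ and $\log(dQ/dP')$ are bounded $Q$-almost surely.

Fix $\gamma>0$. Let $A$ be the set of samples on which the averages of both log-ratios exceed their $Q$-means by at most $\gamma$. Hoeffding's inequality gives $Q^n(A^c)\le2e^{-\gamma' n}$ for some $\gamma'>0$.

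Let $I$ and $I'$ consist of the strata within distance $\epsilon_0$ of $P$ and $P'$, respectively. For small $\epsilon_0$, each set lies in a single cluster, and the two clusters differ. For $i\in I$, let $E_i=\{dP_i/dP\ge e^{-\gamma}\}$, using the absolutely continuous part of $P_i$. Define $E_j$ for $j\in I'$ in the same way with $P'$.

Then $P(E_i^c)\le\epsilon_0/(1-e^{-\gamma})$, and similarly for $P'(E_j^c)$. Since $dQ/dP$ and $dQ/dP'$ are bounded, $\epsilon_0$ can be chosen so that $Q(E_i\cap E_j)\ge e^{-\min(\gamma,\gamma')/2}$ for all $i\in I$ and $j\in I'$. Put $A_i=A\cap E_i^n$ for $i\in I\cup I'$. For large $n$,
$$Q^n(A_i\cap A_j)\ge e^{-\gamma n},\qquad P_i^n\ge wQ^n(\cdot\cap A_i),\qquad P_j^n\ge w'Q^n(\cdot\cap A_j), \tag{11}$$
where $w=e^{-n\{\mathrm{KL}(Q\|P)+2\gamma\}}$ and $w'=e^{-n\{\mathrm{KL}(Q\|P')+2\gamma\}}$. Also, both $|I|w$ and $|I'|w'$ are at least $e^{n(\beta'-2\gamma)}$.

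Let $\alpha$ and $\alpha'$ be the averages of the indicators $1_{A_i}$ over $I$ and $I'$. Since $\min(\alpha,\alpha')\ge\alpha\alpha'$,
$$B\ge e^{n(\beta'-2\gamma)}\int\alpha\alpha'\,dQ^n\ge e^{n(\beta'-3\gamma)}.$$
As $B\le\tilde B$, it follows that $n^{-1}\log B\to\beta$.

*Lower bound for informed rules.* Let $0<4\gamma<\beta'<\beta$, and generate the data as follows. Mark each $i\in I$ independently with probability $w$, and draw $Y_i\sim Q^n$. If $i$ is marked and $Y_i\in A_i$, take $Y_i$ as its sample. Otherwise draw its sample from the normalized remainder $P_i^n-wQ^n(\cdot\cap A_i)$. By (11), the sample has law $P_i^n$. Treat $I'$ in the same way with $w'$.

Pair marked members of $I$ with marked members of $I'$ in the order of their indices. Keep a pair $(i,j)$ if both $Y_i$ and $Y_j$ lie in $A_i\cap A_j$. Given the marks, the pairs are kept independently, each with probability at least $e^{-2\gamma n}$. By (7), at least $\frac14e^{n(\beta'-4\gamma)}$ pairs are kept, with probability tending to one.

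Given the marks and the set of kept pairs, the two samples of a kept pair are independent, identically distributed, and independent of all other samples. Apply Lemma 4 with $k=2$, $\epsilon=1/2$ and $\Lambda=c\log(m+1)+n$. It gives $L(\Pi)\ge\frac18e^{n(\beta'-4\gamma)}-O(n)$ with probability tending to one. This proves (iii).

The last assertion follows from (i)–(iii), because every subsequence has a further subsequence with a profile. □

### B.4 Proof of Theorem 2

*Binning costs a factor $1+o(1)$.* Put $\omega(x)=\sum_ax_a\rho_a$. The function $\Phi(z)=\sum_sz_s-\max_sz_s$ is positively homogeneous and nondecreasing in each coordinate. For a sequence of cells, define
$$b_k(a_1,\dots,a_k)=\Phi\Big\{\Big(\sum_{i\in S_s}p_{ia_1}\cdots p_{ia_k}\Big)_{s\le c}\Big\}.$$
Let $\tilde B_k$ be its sum over all sequences, so that $\tilde B_n=\tilde B$. By (B1),
$$G_-(a_n)\,b_{n-1}(a_1,\dots,a_{n-1})\le b_n(a_1,\dots,a_n)\le G_+(a_n)\,b_{n-1}(a_1,\dots,a_{n-1}).$$
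The left inequality gives $\tilde B_{n-1}\le\tilde B/G_-(\mathbb R^d)$. The right inequality, symmetry and (B2) give
$$\sum_xb(x)\omega(x)=n\sum_{a_1,\dots,a_n}b_n(a_1,\dots,a_n)\rho_{a_n}\le\tilde B_{n-1}\,n\sum_aG_+(a)\rho_a=o(1)\tilde B.$$
By the Cauchy–Schwarz inequality,
$$\sum_xb(x)\sqrt{\omega(x)}=o(1)\tilde B. \tag{12}$$

Condition on a cell sequence with histogram $x$. Squared Hellinger distance is subadditive over products. Hence the conditional sample laws of any two strata are within $\sqrt{\omega(x)}$ in total variation. The same holds for mixtures of these laws. The conditional laws of the clusters therefore have a common part of mass at least $1-c\sqrt{\omega(x)}$. By the monotonicity of $\Phi$ and (12),
$$\tilde B\ge B\ge\sum_xb(x)\{1-c\sqrt{\omega(x)}\}=\{1-o(1)\}\tilde B. \tag{13}$$

*Lower bound.* Given its histogram, the cell sequence of any stratum is uniform over all orderings. Lemma 5 therefore applies with $\zeta=\sqrt\omega$. For fixed $k$, (12) and Markov's inequality give $W\le\tilde B/k$ with probability tending to one. Taking $k$ large proves the bound on $L(\Pi)$.

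*Upper bound.* Call a cell *bad* if $G_+(a)>CG_-(a)$ or $G_+(a)<n^{-2}$. Cells of the first kind have total $G_-$-measure at most $G_+(\mathbb R^d)/C$. Cells of the second kind have total $G_+$-measure at most $1/n$. Let $\epsilon_1>0$. Since $G_+\ll G_-$, a sufficiently large constant $C$ makes the total $G_+$-measure of the bad cells at most $\epsilon_1$ for large $n$.

The probability that some stratum has at least $n/2$ observations in bad cells is at most $m2^n\epsilon_1^{n/2}$. By (A3), this tends to zero if $\epsilon_1$ is small. Outside this event, every occupied $x$ has a cell $a$ that is not bad and satisfies $x_a\ge n/(2K)>2J$.

Let $u$ be the power of two in $(G_-(a)/2,G_-(a)]$. Then $u\in[n^{-3},1]$ for large $n$, and $u/p_{ia}\in[1/(2C),1]$ for every $i$. Thus
$$0\le1-\psi(u/p_{ia})\le2qe^{-r/(2C)}=o(\tau).$$
By Lemma 3(b), every $x$ with $N(x)\ge e^{6\ell}$ is refined. Lemma 3(a) then yields
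$$L(\hat\Pi)\le\{1+o(1)\}\tilde B+T(e^{3\ell}+e^{6\ell}).$$
The bound on $L(\hat\Pi)$ follows from (13) and $\ell=o(n)$. Since $\hat\Pi$ treats the strata symmetrically, it is itself an informed rule, and the last assertion follows. □

### B.5 Proof of Theorem 4

Put $k=\lfloor\kappa n/8\rfloor$ and $\lambda=\kappa/200$. Choose $\alpha\in(0,1)$ with $-\log(1-\alpha^2)<\lambda$. Give stratum $i$ a code $\xi_i\in\{0,1\}^k$, and let its observations be copies of
$$X=S\Big(2+S'\,\frac{2U-\xi_{iU}}{2k}\Big).$$
Here $U$ is uniform on $\{1,\dots,k\}$, $S'$ is a fair sign, and $S$ is a sign with mean $\alpha$ for half of the strata and $-\alpha$ for the other half. The three variables are independent. The cluster means are $\pm2\alpha$, and there are $8k$ possible values. The value of $X$ determines $(S,S',U,\xi_{iU})$.

The family consists of all such configurations, in any order, in which every two codes agree in at most $3k/4$ positions. A sample from one stratum then lies in the support of another with probability at most $(3/4)^n$. Hence $B\le m^2(3/4)^n\le e^{-n/4}$ for large $n$.

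Now draw the codes independently and uniformly, and put the strata in random order. By Hoeffding's inequality, the configuration belongs to the family with probability at least $1-m^2e^{-k/8}\to1$. Under this prior, the values $|X|$ are independent of the signs $S$ and of the cluster memberships. Any procedure therefore acts as a randomized informed rule for the signs alone.

Apply Theorem 1(iii) to the signs, taking $Q$ in (2) to be the law of a fair sign. Then $\beta\ge\lambda+\frac12\log(1-\alpha^2)>\lambda/2$. So the prior average of $\Pr(L\ge e^{\lambda n/2})$ tends to one. The same must hold along some sequence of members of the families. □

### B.6 Technical lemmas

**Lemma 1** *Assume (3). If $D(x\|np_i)\ge9\ell$, then some neighbor $z$ of $x$ has $\pi_i(z)\ge e^{7\ell}\pi_i(x)$.*

*Proof* If $D_0=D(x\|np_i)$ is infinite, then $\pi_i(x)=0$ and there is nothing to prove. Otherwise put $t=9\ell/D_0$ and $y=(1-t)x+tnp_i$. By convexity,
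$$D(y\|np_i)\le D_0-9\ell,\qquad H(x,y)\le tH(x,np_i)\le9\ell.$$
The fractional parts of the $y_a$ have an integer sum. Hence $y$ is the mean of a random histogram $Z$ with $Z_a\in\{\lfloor y_a\rfloor,\lceil y_a\rceil\}$. Since $\mathrm{Var}(Z_a)\le y_a$, identity (5) gives $ED(Z\|np_i)\le D_0-9\ell+K$.

Some value $z$ of $Z$ therefore has $D(z\|np_i)\le D_0-8\ell$. By (6), $\pi_i(z)\ge e^{7\ell}\pi_i(x)$. Finally, $H(y,z)\le\|y-z\|_1\le\ell$, so the triangle inequality for $\sqrt H$ gives $H(x,z)\le16\ell$. □

**Lemma 2** *Assume (3), and let $x,x'$ be neighbors. There is a histogram $z$ such that, for all $s$ and all $\eta\in[10\sqrt{\ell/n},1]$,*
$$f_s(z)\ge e^{-329\ell/\eta}m^{-\eta}\max\{f_s(x),f_s(x')\}^{1+\eta}.$$

*Proof* Let $y_a=\min(x_a,x'_a)$ and $\epsilon=10\sqrt{\ell/n}$. The missing mass is
$$n-\sum_ay_a=\tfrac12\|x-x'\|_1\le4\sqrt{n\ell}\le0.4n.$$
Also $\sum_a\lfloor\epsilon y_a\rfloor\ge0.6\epsilon n-K\ge5\sqrt{n\ell}$. So there is a histogram $z$ with $y_a\le z_a\le(1+\epsilon)y_a$ for all $a$. Since $|z_a-x_a|\le\max(x_a-y_a,\epsilon y_a)$,
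$$\sum_{a:\,x_a>0}\frac{(z_a-x_a)^2}{x_a}\le4H(x,x')+\epsilon^2n\le164\ell.$$

The vector $z'=x+(x-z)/\eta$ is nonnegative because $\eta\ge\epsilon$. Moreover $x=(z+\eta z')/(1+\eta)$. Identity (5) gives, for every $i$,
$$D(z\|np_i)\le(1+\eta)D(x\|np_i)+D(z\|x)+\eta D(z'\|x)\le(1+\eta)D(x\|np_i)+164(1+\eta^{-1})\ell.$$
By (6), $\pi_i(z)\ge e^{-329\ell/\eta}\pi_i(x)^{1+\eta}$. Sum over $i\in S_s$ and apply Jensen's inequality. The same $z$ works for $x'$. □

**Lemma 3** *Assume (1), (A1) and (A2). With probability tending to one, the following hold uniformly in $x$.*

(a) *If $x$ is refined, then it has a label $s$, and*
$$N(x)-N_s(x)\le\min\big[\,2e^{2\ell}b(x),\ \{1+o(1)\}b(x)+e^{3\ell}\,\big].$$

(b) *If $N(x)\ge e^{6\ell}$ and $V\le\tau f(x)/2$ for some pair $(a,u)$ of Step 3, then $x$ is refined.*

*Proof* Write $\bar f_s=f-f_s$. By the Chebyshev and Markov inequalities, with probability at least $1-(1+2c)e^{-\ell}$, for all histograms and all $s$,
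$$|N-f|\le e^\ell\sqrt f,\qquad N-N_s\le\min\big(e^{2\ell}\bar f_s,\ \bar f_s+e^\ell\bar f_s^{1/2}\big). \tag{14}$$
Work on this event. Fix $x$ with $N(x)\ge e^{6\ell}$ and a pair $(a,u)$, and omit the argument $x$. Then $f\ge e^{6\ell}/2$ and $N=\{1+o(1)\}f$.

*Accuracy of the estimators.* In Appendix A, $u^jy!/x!\le n^j$. By (14) and the Cauchy–Schwarz inequality,
$$|\hat U_{jk}-U_{jk}|\le M^ke^\ell(Kn)^{j/2}U_{j0}^{1/2}.$$
For real $y\ge4$, $\psi(y)\ge\{(y-1)^r-1\}^{2q}\ge(y/2)^J\ge2$. Consequently,
$$y^j\le16^J\big[1+\{1-\psi(y)\}^2\big]\qquad\text{for all }y\ge0\text{ and }j\le2J.$$
Hence $U_{j0}\le16^J(f+V)$. For $|\theta|\le M$, the coefficients satisfy
$$\sum_j|\psi_j|\le2^J,\qquad\sum_j|\phi_j|\le(1+2^J)^2,\qquad\sum_k|g_k(\theta)|M^k\le2^q.$$
Since $J\log n=o(\ell)$, for large $n$ it follows that
$$\max\Big\{|\hat V-V|,\ \sup_{|\theta|\le M}|\hat\Gamma(\theta)-\Gamma(\theta)|\Big\}\le e^{2\ell}\sqrt{f+V}\le2e^{-\ell}(f+V). \tag{15}$$
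This proves (b).

*Quality of the label.* If $\hat V\le\tau N$, then (15) gives $V\le2\tau f$ for large $n$. Put $\Gamma_0(\theta)=\sum_i\pi_i(x)g(\nu_i-\theta)$. Since $0\le g\le1$ on $[-2M,2M]$, the Cauchy–Schwarz inequality gives $|\Gamma-\Gamma_0|\le\sqrt{fV}$. Thus $\hat\Gamma-\Gamma_0=o(f)$ uniformly in $\theta$.

By (4), at the grid point nearest to $\theta_{s(x)}$, every stratum of that cluster has $g(\nu_i-\theta)=1-o(1)$. Therefore
$$\Gamma_0(\hat\theta)\ge f_{s(x)}-o(f)\ge f/c-o(f).$$
On the other hand, if $|\hat\theta-\theta_s|>\tau$, every stratum of $S_s$ has $|\nu_i-\hat\theta|\ge\tau/2$, and so $g(\nu_i-\hat\theta)\le e^{-1/(16\tau)}=o(1)$.

Since $c$ is bounded, $x$ must have a label $s$, and $f_s\ge f_{s(x)}-o(f)$. If $s=s(x)$, then $\bar f_s=b$. If not, then $b\ge f_s\ge f/(2c)$, and $\bar f_s\le b+o(f)=\{1+o(1)\}b$. Substitution in (14), with $e^\ell\bar f_s^{1/2}\le e^{-\ell}\bar f_s+e^{3\ell}$, proves (a). □

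**Lemma 4** *Let $\mathcal G$ be a $\sigma$-field that, jointly with the samples, is independent of the random ordering and of the rule's randomization. Suppose that $\mathcal G$ determines disjoint groups of at most $k$ strata each. Suppose also that, given $\mathcal G$, the joint law of the samples is invariant under permutations within the groups.*

*Define the* defect *of a group as its size minus the largest number of its members from one cluster, and let $R$ be the total defect. Then, for $\epsilon\in(0,1)$ and $\Lambda>0$, every informed rule satisfies*
$$\Pr\{L<(1-\epsilon)R-k\Lambda/(2\epsilon)\}\le(m+1)^ce^{-\Lambda}.$$

*Proof* Condition on $\mathcal G$, the shuffled samples, the rule's randomization, and the positions occupied by each group and by each ungrouped stratum. The output is now a fixed partition of the positions. By invariance, the assignments of members to positions within the groups are independent and uniform.

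Fix one of the at most $(m+1)^c$ matchings $\sigma$. It predicts a cluster, or none, at each position. The numbers of errors in the groups are independent and lie in $[0,k]$. Each has mean at least the defect of its group. Apply (7) and take a union bound over $\sigma$. □

**Lemma 5** *Assume (3). Suppose that, given the histogram $x$, the conditional sample laws of any two strata that can produce $x$ are within $\zeta(x)$ in total variation. Let $k\ge6$ be an integer. On an enlarged probability space there is a variable $W\ge0$ with $EW\le k^2\sum_xb(x)\zeta(x)$ such that every informed rule satisfies, with probability at least $1-2e^{-\ell}$,*
$$L\ge(1-6/k)\tilde B-2k^2e^{2\ell}\log(m+1)-W.$$

*Proof* For each occupied $x$, list its strata cluster by cluster and deal them cyclically into $j=\lceil N(x)/k\rceil$ groups. Let $N_{(1)}\ge N_{(2)}$ be the two largest cluster counts at $x$, with $N_{(2)}=0$ if $c=1$. Put $\hat b(x)=N(x)-N_{(1)}$. The total defect at $x$ is at most $\hat b(x)$, and $E\hat b(x)\le b(x)$.

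If $N_{(1)}-N_{(2)}\ge j$, the largest cluster is a largest one in every group, and the total defect equals $\hat b(x)$. Otherwise that cluster falls short by at most one in each group, so the total defect is at least $\hat b(x)-j$. In this second case $k(j-1)\le N(x)\le2\hat b(x)+j$, which gives $j\le4\hat b(x)/k+2$. In both cases, the total defect at $x$ is at least $(1-4/k)\hat b(x)-2$.

The conditional laws of the members of a group have a common part of mass at least $1-k\zeta(x)$. Generate each sample independently, as a mixture of this common part and a remainder. Keep the group if all its members draw from the common part. Given the histograms, a group is discarded with probability at most $k^2\zeta(x)$. The total defect $W$ of the discarded groups therefore satisfies the stated bound on $EW$.

Lemma 4 applies to the kept groups, with $\mathcal G$ generated by the histograms and the mixture indicators. Take $\epsilon=1/k$ and
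$$\Lambda=c\log(m+1)+3\ell\le2e^\ell\log(m+1).$$
Apply (7) to each $N(x)-N_s(x)$. With probability at least $1-e^{-\ell}$, this gives $\hat b(x)\ge(1-1/k)b(x)-k\Lambda/2$ for all $x$. Combining the bounds, with probability at least $1-2e^{-\ell}$,
$$L\ge(1-6/k)\tilde B-Tk\Lambda/2-2T-k^2\Lambda/2-W\ge(1-6/k)\tilde B-k^2T\Lambda-W.$$
The result follows from $T\le e^\ell$. □
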